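# An exact criterion for strong convergence of a delayed viscosity forward–backward algorithm for accretive operators in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the viscosity forward–backward algorithm of Song and Ceng when each member of a finite or countable family of inverse-strongly accretive operators, with a common constant, is evaluated at its own outdated iterate, or at an average of earlier iterates. The delays may be unbounded, and the range of step sizes does not depend on them. In a uniformly convex and $q$-uniformly smooth space, the iterates of a solvable problem converge strongly provided that the viscosity weights and one explicit scalar sequence tend to zero. If the solution set is neither a point nor the whole domain, both conditions are necessary for convergence to the prescribed solution for all starting points and contractions. Strict convexity can replace uniform convexity when the step sizes converge. We also prove a delayed version of Wittmann's theorem in uniformly smooth spaces.

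**MSC:** 47H06; 47H09; 47J25

**Keywords:** asynchronous iteration; unbounded delays; strong convergence; $q$-uniformly smooth Banach space; inverse-strongly accretive operator

## 1 Introduction

Many problems of optimization and equilibrium can be written as variational inequalities or inclusions. Splitting methods solve them by treating the operators involved separately. Let $C$ be a closed convex subset of a smooth Banach space $E$, let $A_i,A,B:C\to E$, and let $M$ be $m$-accretive. We consider the inclusion

$$0\in\sum_i\lambda_iA_ix^*+Mx^* \tag{1.1}$$

together with the system of variational inequalities for $(x^*,y^*)\in C\times C$

$$\begin{cases}\langle x^*-(I-\nu A)(ax^*+(1-a)y^*),\,j(x-x^*)\rangle\ge0,&\forall x\in C,\\ \langle y^*-(I-\mu B)x^*,\,j(x-y^*)\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.2}$$

System (1.2) is equivalent to a fixed point problem for a mapping $G$, recalled in Section 2. Building on López *et al.* [1], Song and Ceng [2, Theorem 3.6] studied the algorithm

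$$x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)J_{r_n}\Big(\sum_{i=1}^N\lambda_i(I-r_nA_i)Gx_{n-1}+e_n\Big),\tag{1.3}$$

where $f$ is a contraction and $J_r=(I+rM)^{-1}$. They obtained strong convergence in uniformly convex and $q$-uniformly smooth spaces. Their conditions include $\alpha_n\to0$, $\sum\alpha_n=\infty$, summable errors, and bounded variation of $\{\alpha_n\}$ and $\{r_n\}$.

Bounded variation of the weights in Halpern's method [3] goes back to Wittmann [4]; see [5, 6] for Banach spaces. For strongly nonexpansive mappings and forward–backward methods, such conditions can be removed, as shown by Saejung [7], Cholamjiak [8], and Aoyama and Toyoda [9]. Recent work treats vanishing resolvent parameters in Hilbert spaces [10] and rates for inexact iterations [11]. In these results each step starts from the newest iterate.

For a large or distributed family, one would rather reuse old evaluations. Arbitrary delays are classical for maximum-norm contractions [12]. Without contractivity, the closest results known to us are the following.

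- Combettes and Glaudin [13] reuse old forward steps in Hilbert spaces. Their delays are bounded, and convergence is weak in general.
- Mishchenko, Iutzeler and Malick [14] allow unbounded delays with delay-independent step sizes, for convex minimization in finite dimensions.
- Combettes and Eckstein [15] obtain strong convergence for a projective method in Hilbert spaces, with bounded delays.
- Hannah and Yin [16] obtain weak convergence results in Hilbert spaces with unbounded delays and delay-dependent step sizes.

Iterations on averages of past iterates were studied in Hilbert spaces in [17].

We adopt the storage of whole forward steps from [13, 14] and consider

$$x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)J_{r_n}\Big(\sum_i\lambda_i(I-r_nA_i)Gx_n^i+e_n\Big),\qquad x_n^i=\sum_{k=0}^{n-1}m^i_{nk}x_k. \tag{1.4}$$

Here each $(m^i_{nk})_{0\le k<n}$ is an arbitrary probability vector. Pure delays correspond to $x_n^i=x_{\tau_i(n)}$ with $\tau_i(n)<n$, and $\tau_i(n)=n-1$ gives (1.3). Put

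$$w_{nk}=\sum_i\lambda_im^i_{nk},\qquad s_0=1,\qquad s_n=(1-\alpha_n)\sum_{k<n}w_{nk}s_k. \tag{1.5}$$

For solvable problems, in the spaces and step-size range of [2], Theorem 3.5 shows that the exact criterion for strong convergence is

$$\alpha_n\to0\quad\text{and}\quad s_n\to0. \tag{C}$$

It is sufficient for every such problem and necessary for every nondegenerate one. No bound on the delays and no variation condition is imposed. Weights satisfying (C) exist exactly when $w_{nk}\to0$ for each $k$, and they can then be computed during the iteration. Theorem 3.6 treats general nonexpansive mappings in uniformly smooth spaces, under (C) and a variation condition.

## 2 Preliminaries

Throughout, $E$ is a real uniformly smooth Banach space, $C\subset E$ is nonempty, closed and convex, and $f:C\to C$ is a contraction with constant $\kappa<1$. The normalized duality mapping $j$ is single-valued and uniformly continuous on bounded sets, and $E^*$ is uniformly convex. If $E$ is strictly convex, then $j$ is injective. We write $j_q(x)=\|x\|^{q-2}j(x)$, with $j_q(0)=0$, and

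$$\phi(x,y)=\|x\|^2-\|y\|^2-2\langle x-y,j(y)\rangle\ge0 .$$

For $1<q\le2$, the space $E$ is *$q$-uniformly smooth* if its modulus of smoothness is $O(t^q)$. By [18], there is then a constant $C_q$ with $\|x+y\|^q\le\|x\|^q+q\langle y,j_q(x)\rangle+C_q\|y\|^q$.

A mapping $A:C\to E$ is *$\eta$-inverse-strongly accretive* if

$$\langle Ax-Ay,j_q(x-y)\rangle\ge\eta\|Ax-Ay\|^q,\qquad x,y\in C.$$

It is then Lipschitz with constant $\eta^{-1/(q-1)}$. Put $\bar r(\eta)=(q\eta/C_q)^{1/(q-1)}$.

An operator $M$ is *$m$-accretive* if $\langle u-v,j(x-y)\rangle\ge0$ for $u\in Mx$, $v\in My$, and $I+rM$ is onto for every $r>0$. Its resolvent $J_rx$ is continuous in $(r,x)$. If $S$ is a resolvent, or a sunny nonexpansive retraction $Q_C$ of $E$ onto $C$ (see [2, Lemma 2.9]), then

$$\langle (x-y)-(Sx-Sy),\,j(Sx-Sy)\rangle\ge0. \tag{2.1}$$

**Lemma 2.1** ([2, Lemma 2.8]). *If $E$ is $q$-uniformly smooth and $A$ is $\eta$-inverse-strongly accretive, then*

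$$\|(I-rA)x-(I-rA)y\|^q\le\|x-y\|^q-r(q\eta-C_qr^{q-1})\|Ax-Ay\|^q .$$

**Lemma 2.2** ([18]). *Let $X$ be uniformly convex and $R>0$. There is a strictly increasing function $g$ with $g(0)=0$ such that*

$$g(\|x-y\|)\le\|x\|^2-\|y\|^2-2\langle x-y,y^*\rangle$$

*whenever $\|x\|,\|y\|\le R$ and $y^*$ belongs to the normalized duality set of $y$.*

Define a pseudometric on $E$ by

$$\rho(x,y)=\begin{cases}\|j(x)-j(y)\|+\|x-y\|,&\text{if $E$ is uniformly convex},\\ \|j(x)-j(y)\|,&\text{otherwise}.\end{cases}$$

Note that $\phi(x,y)=\|j(y)\|^2-\|j(x)\|^2-2\langle x,j(y)-j(x)\rangle$. Apply Lemma 2.2 in $E^*$, and also in $E$ in the first case. For all $R,\varepsilon>0$ we obtain $K$ such that

$$\rho(x,y)\le\varepsilon+K\phi(x,y),\qquad \|x\|,\|y\|\le R. \tag{2.2}$$

**Lemma 2.3** ([6, Theorem 4.1]). *Let $S:C\to C$ be nonexpansive with $\operatorname{Fix}(S)\ne\emptyset$. As $t\downarrow0$, the points $z_t=tf(z_t)+(1-t)Sz_t$ converge strongly to the unique $p\in\operatorname{Fix}(S)$ such that*

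$$\langle f(p)-p,j(z-p)\rangle\le0,\qquad\forall z\in\operatorname{Fix}(S).$$

We call $p$ the *$f$-selected point* of $\operatorname{Fix}(S)$. Given $R,\varepsilon>0$, take $z=z_t$, $u=f(z)-z$ and $\theta=t/(1-t)$ with $t$ small. The uniform continuity of $j$ gives

$$z-Sz=\theta u,\qquad \langle f(p)-p,j(x-p)\rangle\le\langle u,j(x-z)\rangle+\varepsilon/2\quad\text{for }\|x-p\|\le R. \tag{2.3}$$

**Lemma 2.4** ([1]; [2, Lemmas 2.10, 2.11 and 3.4]). *Let $E$ be $q$-uniformly smooth, $V:C\to E$ inverse-strongly accretive, and $M$ $m$-accretive with domain in $C$. Put $T_r=J_r(I-rV)$.*

(i) $\operatorname{Fix}(T_r)=(V+M)^{-1}0$ *for all $r>0$.*

(ii) *If $E$ is uniformly convex and $0<s\le r$, then $\|x-T_sx\|\le2\|x-T_rx\|$.*

(iii) *Suppose that $Q_C$ exists, and put*

$$G=Q_C(I-\nu A)\big(aI+(1-a)Q_C(I-\mu B)\big).$$

*Then $(x^*,y^*)$ solves (1.2) if and only if $x^*=Gx^*$ and $y^*=Q_C(I-\mu B)x^*$.*

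## 3 Main results

We first prove four lemmas. In the first two, $(w_{nk})_{0\le k<n}$ are arbitrary probability vectors. We always take $\alpha_n\in[0,1)$ for $n\ge1$ and put $\alpha_0=1$. Thus the numbers $s_n$ in (1.5) are positive.

Define a positive linear operator $L$ on real sequences by

$$(Ld)_0=0,\qquad (Ld)_n=(1-\alpha_n)\sum_{k<n}w_{nk}d_k .$$

A nonnegative sequence $\{c_n\}$ is *negligible* if the solution of $\sigma_0=0$, $\sigma_n=(L\sigma)_n+c_n$ tends to zero. This property passes to sums, to positive multiples and to smaller nonnegative sequences. Put

$$v_n=\sum_{k<n}w_{nk}\max\{\alpha_n-\alpha_k,0\}.$$

**Lemma 3.1.** *Assume that $s_n\to0$.*

(i) *If $\limsup d_n\le0$, then $\limsup(Ld)_n\le0$.*

(ii) *Let $\gamma\ge0$ and let $\{c_n\}$ be negligible. If $d_n\le(Ld)_n+\alpha_n\gamma+c_n$ for all large $n$, then $\limsup d_n\le\gamma$.*

(iii) *Assume also that $\alpha_n\to0$. Every nonnegative sequence that is summable or $o(\alpha_n)$ is negligible. So is $\{v_n\}$ if $\sum|\alpha_n-\alpha_{n-1}|<\infty$.*

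*Proof.* (i) For each $\varepsilon>0$ there is $K\geq 0$ with $d\le\varepsilon+Ks$. Hence $Ld\le\varepsilon+Ks$.

(ii) The sequence $\gamma+\sigma_n+Ks_n$ satisfies the recursion with equality. For large $K$ it dominates $d$ on the initial segment where the recursion is not assumed. By induction it dominates $d$ everywhere.

(iii) If $c_n=o(\alpha_n)$, apply (ii) to $\sigma$, with any $\gamma>0$ and zero error term. Next suppose that

$$c_n\le\sum_kw_{nk}\Lambda_k-\Lambda_n\quad\text{with }0\le\Lambda_n\to0 .$$

Then

$$(\sigma+\Lambda)_n\le (L(\sigma+\Lambda))_n+\frac{\alpha_n}{1-\alpha_n}(L\Lambda)_n .$$

By (i) and (ii), $\sigma_n\to0$. For summable $c$, take $\Lambda_k=\sum_{l>k}c_l$. For $c=v$, take $\Lambda_k=\sum_{l>k}|\alpha_l-\alpha_{l-1}|$. □

Now let $\Phi_n:C^n\to C$ satisfy

$$\|\Phi_n(x_0,\dots,x_{n-1})-\Phi_n(x_0',\dots,x'_{n-1})\|\le\sum_{k<n}w_{nk}\|x_k-x_k'\|, \tag{3.1}$$

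and put $S_nz=\Phi_n(z,\dots,z)$. Consider

$$x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)y_n,\qquad y_n=\Phi_n(x_0,\dots,x_{n-1}). \tag{3.2}$$

An *inexact orbit* is a sequence in $C$ that satisfies (3.2) up to errors whose norms form a negligible sequence.

**Lemma 3.2.** *Assume* (C). *Let $S_np=p$ for all $n$, and let $\{x_n\}$ satisfy (3.2). Put $D_0=0$ and*

$$d_n=\|x_n-p\|^2,\qquad b_n=\langle f(p)-p,j(x_n-p)\rangle,\qquad D_n=\sum_kw_{nk}d_k-\|y_n-p\|^2 .$$

(i) *The sequence $\{x_n\}$ is bounded and $x_n-y_n\to0$. Every inexact orbit $\{x_n'\}$ satisfies $x_n'-x_n\to0$.*

(ii) *We have $D_n\ge0$ and*

$$d_n\le(Ld)_n-(1-\alpha_n)D_n+\alpha_n(\kappa^2d_{n-1}+2b_n). \tag{3.3}$$

(iii) *Suppose that $S_n\to S$ pointwise and that $p$ is the $f$-selected point of $\operatorname{Fix}(S)$. For each $\varepsilon>0$ there is a bounded sequence $W\ge0$ such that*

$$b_n\le\varepsilon+(LW)_n-W_n\quad\text{for all large }n. \tag{3.4}$$

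*Proof.* (i) By induction, $\|x_n-p\|$ and $\|y_n-p\|$ are at most

$$R=\max\{\|x_0-p\|,\ \|f(p)-p\|/(1-\kappa)\}.$$

Hence $x_n-y_n=\alpha_n(f(x_{n-1})-y_n)\to0$.

The numbers $\delta_n=\|x_n'-x_n\|$ satisfy $\delta_n\le(L\delta)_n+\kappa\alpha_n\delta_{n-1}+c_n$ with $c$ negligible. Let $\sigma$ correspond to $c$. Induction gives

$$\delta_n\le\sigma_n+\max\{\delta_0,\ \kappa\|\sigma\|_\infty/(1-\kappa)\},$$

so $\delta$ is bounded. Lemma 3.1(ii) yields $\limsup\delta_n\le\kappa\limsup\delta_n$, and therefore $\delta_n\to0$.

(ii) Nonnegativity follows from (3.1) and Jensen's inequality. Since $\phi\ge0$,

$$d_n\le\|\alpha_n(f(x_{n-1})-f(p))+(1-\alpha_n)(y_n-p)\|^2+2\alpha_nb_n .$$

Convexity of the squared norm gives (3.3).

(iii) Take $z,u,\theta$ from (2.3) and put $h_n=\|x_n-z\|^2$. By (3.1), $\|y_n-S_nz\|^2\le\sum_kw_{nk}h_k$. Since $x_n-y_n\to0$, $\alpha_n\to0$ and $S_nz\to z-\theta u$, we obtain

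$$(Lh)_n+o(1)\ge\|x_n-z+\theta u\|^2\ge h_n+2\theta\langle u,j(x_n-z)\rangle\ge h_n+2\theta(b_n-\varepsilon/2).$$

Take $W=h/(2\theta)$. □

The next notion adapts the strong nonexpansiveness of Bruck and Reich [19]. A family of nonexpansive mappings is *$\rho$-strong* if, for all $R,\varepsilon>0$, there is $K$ such that every member $S$ satisfies

$$\rho(x-y,Sx-Sy)\le\varepsilon+K\big(\|x-y\|^2-\|Sx-Sy\|^2\big)\quad\text{for }\|x-y\|\le R .$$

For products of linear projections, uniform convexity of the dual was used in a related way in [20].

**Lemma 3.3.** *Let $E$ be $q$-uniformly smooth. The following families are $\rho$-strong:*

(i) *all resolvents of $m$-accretive operators, together with $Q_C$;*

(ii) *all $I-rA$ with $A$ $\eta$-inverse-strongly accretive and $0<r\le r^*$, where $r^*<\bar r(\eta)$ is fixed;*

(iii) *the compositions $SS'$, and the mappings $aI+(1-a)S$ with $a\in[0,1]$ fixed, where $S$ and $S'$ range over $\rho$-strong families.*

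*Proof.* Write $\xi=x-y$ and $\zeta=Sx-Sy$.

(i) By (2.1), $\phi(\xi,\zeta)\le\|\xi\|^2-\|\zeta\|^2$. Apply (2.2).

(ii) Lemma 2.1 and the subadditivity of $t^{q/2}$ give

$$\|\xi-\zeta\|^q\le K_0(\|\xi\|^q-\|\zeta\|^q)\le K_0(\|\xi\|^2-\|\zeta\|^2)^{q/2},$$

with $K_0$ independent of $r$ and $A$. By the uniform continuity of $j$, there is $\delta>0$ such that $\rho(\xi,\zeta)\le\varepsilon$ whenever $\|\xi\|^2-\|\zeta\|^2\le\delta$. Since always $\rho(\xi,\zeta)\le4R$, we may take $K=4R/\delta$.

(iii) For compositions, add the two estimates. For the second claim we may assume $a>0$. With $\chi=a\xi+(1-a)\zeta$,

$$a\phi(\xi,\chi)+(1-a)\phi(\zeta,\chi)=a\|\xi\|^2+(1-a)\|\zeta\|^2-\|\chi\|^2\le\|\xi\|^2-\|\chi\|^2 .$$

Apply (2.2) to $(\xi,\chi)$. □

We now fix the assumptions on problem (1.1)–(1.2).

**(P1)** $E$ is $q$-uniformly smooth, $Q_C$ is a sunny nonexpansive retraction of $E$ onto $C$, and $M$ is $m$-accretive with domain in $C$.

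**(P2)** The family $\{A_i\}$ is finite or countable, and each $A_i:C\to E$ is $\eta$-inverse-strongly accretive. Moreover $\lambda_i>0$, $\sum\lambda_i=1$, and $\sum\lambda_i\|A_ix\|<\infty$ for some $x\in C$.

**(P3)** $A$ and $B$ are $\eta_A$- and $\eta_B$-inverse-strongly accretive, $a\in[0,1]$, $0<\nu<\bar r(\eta_A)$ and $0<\mu<\bar r(\eta_B)$.

**(P4)** With $V=\sum\lambda_iA_i$, the set $F=\operatorname{Fix}(G)\cap(V+M)^{-1}0$ is nonempty.

The $A_i$ have a common Lipschitz constant, so $V$ is defined on all of $C$. It is $\eta$-inverse-strongly accretive by Jensen's inequality. For $0<r_n\le\bar r(\eta)$, the mappings

$$\Phi_n(x_0,\dots,x_{n-1})=J_{r_n}\Big(\sum_i\lambda_i(I-r_nA_i)Gx_n^i\Big) \tag{3.5}$$

satisfy (3.1) with the weights (1.5), and $S_n=T_{r_n}G$.

**Lemma 3.4.** *Assume* (P1)–(P4). *Let $p\in F$, $r^*<\bar r(\eta)$ and $R,\delta>0$. There is $K$ with the following property. For any $n$, any $r_n\in(0,r^*]$ and any $x_0,\dots,x_{n-1}\in C$ within distance $R$ of $p$, the point $y$ given by (3.5) satisfies*

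$$\sum_kw_{nk}\rho(x_k-p,y-p)+\sum_i\lambda_i\rho(Gx_n^i-p,y-p)\le\delta+KD, \tag{3.6}$$

*where $D=\sum_kw_{nk}\|x_k-p\|^2-\|y-p\|^2$.*

*If $E$ is strictly convex, then $\operatorname{Fix}(T_rG)=F$ for $0<r<\bar r(\eta)$.*

*Proof.* Give the pair $(i,k)$ probability $\lambda_im^i_{nk}$, and consider the random vectors

$$\xi_0=x_k-p,\qquad \xi_1=x_n^i-p,\qquad \xi_2=Gx_n^i-p,$$

$$\xi_3=(I-r_nA_i)Gx_n^i-(I-r_nA_i)p,\qquad \xi_4=\mathbb E\xi_3,\qquad \xi_5=y-p .$$

All have norm at most $R$. The numbers $\Delta_l=\mathbb E\|\xi_{l-1}\|^2-\mathbb E\|\xi_l\|^2$ are nonnegative and add up to $D$. We claim that

$$\mathbb E\rho(\xi_{l-1},\xi_l)\le\delta/10+K'\Delta_l,\qquad l=1,\dots,5,$$

with $K'$ independent of $n$, $r_n$ and the points $x_k$.

For $l=1,4$, the vector $\xi_l$ is a conditional mean of $\xi_{l-1}$. Thus $\mathbb E\phi(\xi_{l-1},\xi_l)=\Delta_l$, and (2.2) applies. For $l=2,3,5$, apply Lemma 3.3 to $G$, $I-r_nA_i$ and $J_{r_n}$, using $Gp=p=J_{r_n}(p-r_nVp)$. This proves the claim.

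The left side of (3.6) equals $\mathbb E\rho(\xi_0,\xi_5)+\mathbb E\rho(\xi_2,\xi_5)$. The triangle inequality gives (3.6) with $K=2K'$.

Finally, let $x=T_rGx$ and take all $x_k=x$. Then $y=x$ and $D=0$, so $j(Gx-p)=j(x-p)$. Strict convexity gives $Gx=x$, and then $T_rx=x$. Thus $x\in F$. The reverse inclusion is clear. □

**Theorem 3.5.** *Assume* (P1)–(P4). *Let $\alpha_n\in[0,1)$, let $r_n>0$ satisfy*

$$0<\liminf r_n\le\limsup r_n<\bar r(\eta),$$

*and let the probability vectors $(m^i_{nk})_{k<n}$ be arbitrary. Suppose that one of the following holds:*

(H1) *$E$ is uniformly convex;*

(H2) *$r_n\to r$ and $\operatorname{Fix}(T_rG)=F$. This equality is automatic if $E$ is strictly convex or $G=I$.*

*Then the following statements hold.*

(a) *If* (C) *holds and $\{\|e_n\|\}$ is negligible, then for each $x_0\in C$ the sequence (1.4) converges strongly to the unique $p\in F$ such that*

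$$\langle f(p)-p,j(z-p)\rangle\le0,\qquad\forall z\in F. \tag{3.7}$$

*The point $p$ solves (1.1), and $(p,Q_C(I-\mu B)p)$ solves (1.2). In particular, this applies if $\sum\|e_n\|<\infty$ or $\|e_n\|=o(\alpha_n)$.*

(b) *Suppose that $F\ne C$ and that $F$ contains a nondegenerate segment. If (1.4) with $e_n=0$ converges to the solution of (3.7) for every $x_0$ and every constant $f$, then* (C) *holds.*

In a strictly convex space $F$ is convex, so the segment condition only says that $F$ is not a singleton.

*Proof.* (a) Choose $[r_*,r^*]\subset(0,\bar r(\eta))$ containing all but finitely many $r_n$. Replace the remaining $r_n$ by $r_*$ in (3.5). The sequence (1.4) then satisfies (3.2) with an error of norm at most $\|e_n\|$ for all large $n$. By Lemma 3.1(iii), it is an inexact orbit. By Lemma 3.2(i), it suffices to treat an exact orbit $\{x_n\}$ of (3.2).

Put $S=T_{r_*}G$ under (H1), and $S=T_rG$ under (H2). In both cases $\operatorname{Fix}(S)=F$. Let $p$ be the $f$-selected point of $F$, and use the notation of Lemma 3.2.

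Fix $\varepsilon>0$. First, we prove that there are an integer $m\ge1$ and a constant $K>0$ such that

$$b_n\le4\varepsilon+K\sum_{l=0}^{m-1}(L^lD)_n\quad\text{for all large }n. \tag{3.8}$$

Assume (H1). Take $z,u,\theta$ from (2.3). Since $I-S$ is accretive,

$$\theta\langle u,j(x_n-z)\rangle\le\|x_n-Sx_n\|\,\|x_n-z\| .$$

Hence $b_n\le\varepsilon+K_1\|y_n-Sy_n\|$ for large $n$, with a constant $K_1>0$. Nonexpansiveness gives

$$\|y_n-T_{r_n}y_n\|\le\sum_i\lambda_i\|Gx_n^i-y_n\|,$$

$$\|y_n-Gy_n\|\le\sum_i\lambda_i\|Gx_n^i-y_n\|+\sum_kw_{nk}\|x_k-y_n\| .$$

By Lemma 2.4(ii) and (3.6), for each $\delta>0$ there is $K_\delta$ such that

$$\|y_n-Sy_n\|\le2\|y_n-T_{r_n}y_n\|+\|y_n-Gy_n\|\le3(\delta+K_\delta D_n).$$

The choice $\delta=\varepsilon/K_1$ proves (3.8) with $m=1$.

Assume (H2). Then $S_n\to S$ pointwise, so (3.4) holds for some bounded $W\ge0$. Choose an integer $m\ge\max\{1,\|W\|_\infty/\varepsilon\}$.

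For real sequences, write $g\preceq g'$ if $\limsup(g_n-g_n')\le0$. By Lemma 3.1(i), $L$ preserves this relation. We have

$$b_n-(Lb)_n\le\|f(p)-p\|\sum_kw_{nk}\|j(y_n-p)-j(x_k-p)\|+o(1).$$

Thus (3.6) gives $b\preceq Lb+\varepsilon/m+KD$ for some $K>0$. Iterate this relation, and then apply $L^l$ to (3.4). For $0\le l<m$ we obtain

$$b\preceq L^lb+\varepsilon+K\sum_{h<m}L^hD\preceq2\varepsilon+L^{l+1}W-L^lW+K\sum_{h<m}L^hD .$$

Average over $l$. The terms in $W$ telescope to $(L^mW-W)/m\le\varepsilon$. This proves (3.8).

Next, we absorb the sum in (3.8) into the negative term of (3.3). For iterations without delays, a comparison of these two kinds of terms underlies [7, 21]. Put

$$U=\sum_{l<m}\sum_{h<l}L^hD\ge0,\qquad\text{so that}\qquad\sum_{l<m}L^lD=mD+LU-U .$$

The sum on the left of the last identity is nonnegative. For large $n$ we have $\alpha_n\le\min\{1/2,\,1/(4Km)\}$, and hence

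$$2\alpha_nb_n\le8\varepsilon\alpha_n+\frac12D_n+\frac{(LU)_n-U_n}{2m}.$$

By (3.3), the sequence $\tilde d=d+U/(2m)$ satisfies

$$\tilde d_n\le(L\tilde d)_n+\alpha_n(\kappa^2d_{n-1}+8\varepsilon)\quad\text{for all large }n .$$

Finally, $d$ is bounded and $d\le\tilde d$. Lemma 3.1(ii) gives

$$\limsup d_n\le\kappa^2\limsup d_n+8\varepsilon .$$

Since $\varepsilon$ is arbitrary, $x_n\to p$. The other assertions follow from Lemmas 2.4 and 3.1(iii).

(b) Each $A_i$ is constant on $F$. Indeed, for $z,z'\in F$ and $0<t<\bar r(\eta)$,

$$\|z-z'\|\le\sum_i\lambda_i\|(I-tA_i)z-(I-tA_i)z'\|,$$

and Lemma 2.1 forces $A_iz=A_iz'$ for every $i$.

Let $[p_0,p_1]\subset F$ with $p_0\ne p_1$. Take $f\equiv p_0$ and $x_0=p_1$, so that the solution of (3.7) is $p_0$. If $x_0,\dots,x_{n-1}$ lie in the segment, then so does $\bar x=\sum_kw_{nk}x_k$, and (3.5) equals $J_{r_n}(\bar x-r_nV\bar x)=\bar x$. By induction,

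$$x_n=p_0+s_n(p_1-p_0).$$

Hence $s_n\to0$.

Now take $f\equiv u\in C\setminus F$. Let $p\in F$ be the limit and put $\delta_n=\|x_n-p\|$. For large $n$,

$$\alpha_n\|u-p\|\le\delta_n+(L\delta)_n .$$

The right side tends to zero by Lemma 3.1(i). Thus $\alpha_n\to0$. □

The next theorem requires no convexity of the norm and no strong nonexpansiveness.

**Theorem 3.6.** *Let $E$ be uniformly smooth and let $\Phi_n$ satisfy (3.1). Suppose that $S_n\to S$ pointwise and that $\emptyset\ne\operatorname{Fix}(S)\subset\operatorname{Fix}(S_n)$ for all $n$. Assume* (C), *and assume that $\{v_n\}$ is negligible, as it is when $\sum|\alpha_n-\alpha_{n-1}|<\infty$. Then every inexact orbit of (3.2) converges strongly to the $f$-selected point of $\operatorname{Fix}(S)$.*

*Proof.* By Lemma 3.2(i), we may assume that the orbit is exact. Fix $\varepsilon>0$ and take $W$ from (3.4). Put $H_n=\alpha_nW_n$. The definition of $v_n$ gives

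$$\alpha_n(LW)_n\le(LH)_n+\|W\|_\infty v_n .$$

By (3.3) and (3.4), the sequence $\tilde d=d+2H\ge d$ satisfies, for large $n$,

$$\tilde d_n\le(L\tilde d)_n+\alpha_n(\kappa^2d_{n-1}+2\varepsilon)+2\|W\|_\infty v_n .$$

Lemma 3.1(ii) yields $(1-\kappa^2)\limsup d_n\le2\varepsilon$. Let $\varepsilon\downarrow0$. □

**Remark 3.7.** Without delays, $s_n=\prod_{k=1}^n(1-\alpha_k)$, so (C) reduces to $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Theorem 3.5 strengthens [2, Theorem 3.6] in the following ways.

- Each operator may use its own unbounded delays or averages, and the condition on the weights is exact.
- The family may be countable, and the separate inclusions $0\in A_ix+Mx$ need not have a common solution.
- Both variation conditions are removed. If the step sizes converge, as they do in [2], strict convexity suffices.

Finitely many weights $\alpha_n=1$, which [2] permits, can be treated as errors, as at the start of the proof. The limit set must be described by the sum (1.1); see Example 5.1 and Theorem 4.2.

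Our claim of novelty concerns the delayed iteration. Without delays, case (H1) is essentially known from [7–9]. Likewise, for $\Phi_n(x_0,\dots,x_{n-1})=Sx_{n-1}$ and weights of bounded variation, Theorem 3.6 is the result of [4–6].

**Remark 3.8.** Under (C), the condition on the sizes of the errors cannot be weakened. Take $C=E$, let all operators and $f$ be zero, and put $x_0=0$ and $e_n=c_ne$ with $\|e\|=1$ and $c_n\ge0$. Then $x_n=\sigma_ne$, where $\sigma_n=(L\sigma)_n+(1-\alpha_n)c_n$. Since $\sup_{n\ge1}\alpha_n<1$, we have $x_n\to0$ if and only if $\{c_n\}$ is negligible.

We now make (C) explicit in two ways.

**Corollary 3.9.** *Weights satisfying* (C) *exist if and only if $w_{nk}\to0$ for each fixed $k$. In that case one may take*

$$\alpha_0=1,\qquad\alpha_n=\frac{\bar\alpha_n}{1+\bar\alpha_n},\qquad\bar\alpha_n=\sum_{k<n}w_{nk}\alpha_k. \tag{3.9}$$

*Proof.* Necessity follows from $(1-\alpha_n)w_{nk}\le s_n/s_k$. Conversely, (3.9) gives $s_n=\alpha_n$ by induction. Put $\ell=\limsup\alpha_n$. Since $w_{nk}\to0$ for each $k$, we have $\limsup\bar\alpha_n\le\ell$. Thus $\ell\le\ell/(1+\ell)$, and so $\ell=0$. □

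Rule (3.9) needs no knowledge of future delays. Without delays it gives $\alpha_n=1/(n+1)$. For pure delays it applies whenever $\tau_i(n)\to\infty$ for each $i$, however slowly.

The next result uses epochs, in the manner of [12, 14].

**Corollary 3.10.** *Let the family be finite and $x_n^i=x_{\tau_i(n)}$. Suppose that $\tau(n)=\min_i\tau_i(n)$ is nondecreasing and tends to infinity, and that $\{\alpha_n\}$ is nonincreasing and tends to zero. Put*

$$n_0=0,\qquad n_{k+1}=\min\{n\ge1:\tau(n)\ge n_k\}.$$

*Then* (C) *holds if and only if $\sum_k\alpha_{n_k}=\infty$.*

*In particular, if $n-\tau(n)\asymp n^\gamma$ with $0\le\gamma<1$, and $\alpha_n=(n+1)^{-\beta}$ with $\beta>0$, then* (C) *holds if and only if $\beta+\gamma\le1$.*

*Proof.* Let $\overline s_k$ and $\underline s_k$ be the maximum and minimum of $s_n$ over $n_k\le n<n_{k+1}$. For such $n$, with $k\ge1$, we have $n_{k-1}\le\tau(n)<n_k$. Induction within this interval gives

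$$\overline s_k\le(1-\alpha_{n_{k+1}})\overline s_{k-1}.$$

Thus divergence of the series implies $s_n\to0$.

For the converse, put $\lambda_*=\min_i\lambda_i$ and $\theta_k=1-\alpha_{n_k}/\lambda_*$, which is positive for large $k$. At least one $\tau_i(n)$ lies in the preceding interval. Induction within the interval therefore gives

$$s_n\ge(1-\alpha_{n_k})\big(\lambda_*+(1-\lambda_*)\theta_k\big)\underline s_{k-1}\ge\theta_k\underline s_{k-1}.$$

If the series converges, it follows that $\inf s_n>0$.

For the last assertion, note that for $k\ge1$

$$n_{k+1}-\tau(n_{k+1})\le n_{k+1}-n_k\le(n_{k+1}-1)-\tau(n_{k+1}-1).$$

Hence $n_{k+1}-n_k\asymp n_{k+1}^\gamma$, and so $n_k\asymp k^{1/(1-\gamma)}$. □

## 4 Applications

We first solve (1.1)–(1.2), possibly with infinitely many summands, using one member of the family at each step.

**Theorem 4.1.** *Assume* (P1)–(P4), *and suppose that $E$ is strictly convex or $G=I$. Let $0<r<\bar r(\eta)$ and $x_0\in C$, with $\sup_i\|A_ix_0\|<\infty$. Let $\{i(n)\}$ be any sequence in which every index occurs infinitely often.*

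*Start with $\alpha_0=1$ and with $(u_i,a_i)=(x_0,1)$ for all $i$. At step $n$, replace the pair of index $i(n)$ by*

$$\big((I-rA_{i(n)})Gx_{n-1},\ \alpha_{n-1}\big),$$

*and set*

$$\alpha_n=\frac{\sum_i\lambda_ia_i}{1+\sum_i\lambda_ia_i},\qquad x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)J_r\Big(\sum_i\lambda_iu_i\Big).$$

*Then $\{x_n\}$ converges strongly to the solution of (3.7).*

*Proof.* Let $\tau_i(n)+1$ be the last step up to $n$ at which $i$ was chosen. Put $\tau_i(n)=0$ if there is no such step. Since $\tau_i(n)\to\infty$ for each $i$, dominated convergence gives $w_{nk}\to0$ for each $k$. The weights are those of (3.9), so (C) holds.

The iteration is (1.4), where the error comes from the indices not yet chosen. Thus $\|e_n\|\le Kw_{n0}$, with $K=\sup_i\|x_0-(I-rA_i)Gx_0\|<\infty$. The null sequence $\sigma=(0,s_1,s_2,\dots)$ satisfies

$$\sigma_n=(L\sigma)_n+(1-\alpha_n)w_{n0}.$$

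Since $\alpha_n\le1/2$ for $n\ge1$, the errors are negligible. Apply Theorem 3.5 under (H2). □

Only one term of each sum changes at a step, so no infinite summation has to be performed.

Our second application finds common solutions of separate inclusions, each with its own set-valued operator.

**Theorem 4.2.** *Let $E$ be strictly convex and let the family be finite. Assume* (P1)–(P3), *with $M$ replaced by $m$-accretive operators $M_i$ whose domains lie in $C$. Suppose that*

$$\Omega=\operatorname{Fix}(G)\cap\bigcap_i(A_i+M_i)^{-1}0\ne\emptyset .$$

*Let $r_n\to r$, with $r_n,r\in(0,\bar r(\eta))$. Assume that* (C) *holds, that $\sum|\alpha_n-\alpha_{n-1}|<\infty$, and that $\{\|e_n\|\}$ is negligible. Then*

$$x_n=\alpha_nf(x_{n-1})+(1-\alpha_n)\sum_i\lambda_i(I+r_nM_i)^{-1}\big((I-r_nA_i)Gx_n^i+e_n\big)$$

*converges strongly to the $f$-selected point of $\Omega$.*

*Proof.* This is an inexact orbit of a scheme satisfying (3.1). Each $S_n$ fixes $\Omega$ pointwise, and $S_n\to S=\sum_i\lambda_iP_i$ pointwise, where

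$$P_i=(I+rM_i)^{-1}(I-rA_i)G .$$

Let $x=Sx$ and $p\in\Omega$. The vectors $P_ix-p$ have norm at most $\|x-p\|$, and their weighted mean is $x-p$. Strict convexity gives $P_ix=x$ for every $i$. Lemma 3.4, applied to each pair $(A_i,M_i)$, shows that $x\in\Omega$. Thus $\operatorname{Fix}(S)=\Omega$, and Theorem 3.6 applies. □

## 5 Examples

The first example explains why Theorem 3.5 uses the set $F$ rather than the intersection stated in [2].

**Example 5.1.** Let $C=E=\mathbb R^2$ with the Euclidean norm. The four pairs

$$(0,0)\mapsto(0,1),\qquad(0,0)\mapsto(0,-1),\qquad(1,0)\mapsto(0,0),\qquad(1,1)\mapsto(1,0)$$

form a monotone set. Let $M$ be a maximal monotone extension. Comparison with the last pair shows that $(0,1)\notin M(1,0)$.

Take $A_1\equiv(0,-1)$, $A_2\equiv(0,1)$, $\lambda_1=\lambda_2=1/2$ and $A=B=0$. The origin solves both inclusions $0\in A_ix+Mx$. With $f\equiv x_0=(1,0)$ and $e_n=0$, the sequence (1.3) is constantly $(1,0)$. This point lies in $F$ but does not solve $0\in A_1x+Mx$.

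Hence the identification of the two solution sets in [2, Lemma 3.1] can fail for set-valued $M$. Theorem 4.2 reaches the intersection by averaging after the resolvents.

The second example shows that two of our restrictions are needed. Examples of this kind are known; see Suzuki [22].

**Example 5.2.** Let $C=E=\mathbb R$, with the single operator $A_1=I$ and with $M=0$, $G=I$, $f\equiv1$. Use no delays or errors, and take the endpoint step size $r_n=2=\bar r(1)$. Then $S_n=-I$ and $F=\{0\}$.

Put $\alpha_n=1/n$ for even $n\ge2$ and $\alpha_n=0$ for odd $n$. Condition (C) holds, but $x_0=1$ gives $x_n=(-1)^n$. Thus the strict upper bound on the step sizes in Theorem 3.5 cannot be dropped, and neither can the condition on $\{v_n\}$ in Theorem 3.6.
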